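# A CUBE-ROOT BARRIER IN BLOCKS INFERENCE FOR CLUSTERS OF EXTREME VALUES

Claude

*Autonomous unpublished manuscript*

The decompounding estimators of the extremal index and of the limiting cluster size distribution treat the number of exceedances in a block of length $r$ as compound Poisson. We study how accurate this approximation can be. Consider a stationary sequence with a continuous marginal, an extremal index in $(0,1)$ and strong mixing coefficients $\alpha_l$. If $\liminf l^2\alpha_l=0$, the approximation error is $o(1/r)$ for at most one value of the threshold parameter, and we find the best constants. If $\alpha_l=o(l^{-2})$ and a moment condition holds, the estimator of the extremal index cannot beat the rate $n^{-1/3}$ along regularly growing block lengths, again except at one value of this parameter. The same holds for the cluster size probabilities under two further conditions on the clusters. The mixing threshold is exact: we construct clustered sequences with $\alpha_l=O(l^{-2})$ for which a prescribed finite number of count probabilities *equal* their limits in all sufficiently long blocks. For these sequences the corresponding estimators are $\sqrt n$-consistent.

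**1. Introduction.** Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence with continuous marginal distribution $F$. For $0<v<1$ put $u(v)=F^{\leftarrow}(1-v)$, and let $N_v(J)$ be the number of integers $t\in J$ with $X_t>u(v)$. The count
$$N_r^{(\tau)}=N_{\tau/r}(0,r],\qquad 0<\tau<r,$$
has mean $\tau$, and we denote its distribution by $q_r^{(\tau)}$. Under weak dependence its limit as $r\to\infty$, if there is one, is a compound Poisson law $p^{(\tau)}$ [10]:
$$\sum_{l\ge0}p^{(\tau)}(l)z^l=e^{\tau\psi(z)},\qquad \psi(z)=\theta(\Pi(z)-1),\qquad \Pi(z)=\sum_{j\ge1}\pi(j)z^j.\tag{1.1}$$
Here $\theta$ is the extremal index and $\pi$ is the limiting cluster size distribution.

Blocks estimators of these quantities go back to [8, 9, 15]. Robert [13] cuts a sample of size $n$ into $k_n=\lfloor n/r_n\rfloor$ blocks of length $r_n$, estimates $q_{r_n}^{(\tau)}$, and inverts (1.1). He proves limit theorems at the rate $k_n^{-1/2}$, assuming that the relevant probabilities of $q_{r_n}^{(\tau)}$ and $p^{(\tau)}$ differ by $o(k_n^{-1/2})$. Later estimators reduce the asymptotic variance, under bias assumptions of the same kind [1, 3, 14]. The rate offered by this theory is therefore decided by how short the blocks may be.

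The approximation error is known in particular models. Robert, Segers and Ferro [14] find that it has order $1/r$ in three examples, and note that their bias condition then requires $r_n/n^{1/3}\to\infty$. A term $(1-\theta)/r$ also appears in Example 3.1 of Drees [6], whose bias correction does not remove it. Chen and Kulik [4] study clusters that straddle the boundary between two blocks. They work with regularly varying sequences and with blocks whose mean number of exceedances tends to zero. To our knowledge, no lower bound valid for every sequence in a mixing class has been given, and it has not been known whether a clustered sequence can have no approximation error at all.

We answer both questions. If $0<\theta<1$ and $\liminf l^2\alpha_l=0$, then $q_r^{(\tau)}(0)-e^{-\theta\tau}=o(1/r)$ for at most one $\tau$. This holds for each individual sequence, with no regular variation or second order assumption. It follows that, when $F$ is continuous and $\theta<1$, the bias condition needed in [13] can hold with $r_n=\lfloor n^\zeta\rfloor$ only if $\zeta>1/3$. Under the conditions of Section 3 we also prove lower bounds of order $n^{-1/3}$ for the estimators themselves. These bounds concern the decompounding method and are not minimax statements.

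In the other direction, let $\pi$ have finite support, with $\pi(1),\dots,\pi(m)$ positive and of sum less than 1. We construct a sequence with this cluster size distribution and with $\alpha_l=O(l^{-2})$ such that
$$q_r^{(\tau)}(l)=p^{(\tau)}(l),\qquad 0\le l\le m,$$
for every $\tau$ and all large $r$. Borovkov and Novak [2] showed that every $\pi$ occurs in the limit. The point here is equality at finite block lengths and at all high levels simultaneously.

The exponent 2 has a simple explanation. The members of a cluster occupy distinct times, so at level $u(v)$ a given block boundary cuts a cluster with probability at least about $(1-\theta)v$. This makes adjacent blocks positively dependent, whereas a compound Poisson process has independent increments. The covariance of two exceedance indicators is at least $-v^2$. Cancelling the boundary effect thus takes about $1/v$ pairs of times across the boundary. This means dependence of size $v$ at lags $l\asymp v^{-1/2}$.

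Section 2 recalls the estimators and Section 3 lists the conditions. Section 4 states the lower bounds, and Section 5 shows that they are sharp. All proofs are in Section 6.

**2. The estimators and their finite-block targets.** Write $r=r_n$ and $k=k_n$. Let $\hat p_n^{(\tau)}(l)$ be the proportion of the blocks $((j-1)r,jr]$, $1\le j\le k$, that contain exactly $l$ exceedances of the order statistic $X_{kr-\lfloor k\tau\rfloor:kr}$. For $x=(x_0,x_1,\dots)$ with $0<x_0<1$, define
$$T_j(x)=-\frac{1}{\ln x_0}\,[z^j]\ln(x_0+x_1z+x_2z^2+\cdots),\qquad j\ge1,$$
where $[z^j]$ extracts the coefficient of $z^j$. This is a smooth function of $x_0,\dots,x_j$, and $T_j(p^{(\tau)})=\pi(j)$ by (1.1). It is the closed form of the inverse Panjer recursion used in [13].

The estimator of the extremal index is
$$\hat\theta_n^{(\tau)}=-\tau^{-1}\ln\hat p_n^{(\tau)}(0).$$
The estimator $\hat\pi_n^{(\tau)}(j)$ of [13] applies the recursion to $\hat p_n^{(\tau)}$, truncating at each step so that the estimates are nonnegative with sum at most 1. We use it only for $j\le m$, where $\pi(1),\dots,\pi(m)$ are positive with sum less than 1. In that case consistency of $\hat p_n^{(\tau)}$ implies that $\hat\pi_n^{(\tau)}(j)=T_j(\hat p_n^{(\tau)})$ with probability tending to one.

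The finite-block targets of these estimators are
$$\theta_r^{(\tau)}=-\tau^{-1}\ln q_r^{(\tau)}(0),\qquad \pi_r^{(\tau)}(j)=T_j(q_r^{(\tau)}).$$

A *block sequence* satisfies $r_n\to\infty$ and $r_n=o(n)$. We call it *regular* if $r_{n+1}\le r_n+1$ for all large $n$. A regular block sequence takes every sufficiently large integer value. The usual choices $\lfloor cn^\zeta(\ln n)^a\rfloor$, $0<\zeta<1$, are regular.

**3. Technical conditions.** Let $\alpha_l$ and $\beta_l$ be the strong mixing and absolute regularity coefficients between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge l)$. Recall that $\alpha_l\le\beta_l$.

CONDITION (A0). $F$ is continuous, and there is $\theta\in(0,1)$ such that $q_r^{(\tau)}(0)\to e^{-\theta\tau}$ for every $\tau>0$.

CONDITION (A1). Condition (A0) holds. There are a distribution $\pi$ and a number $\rho>2$ such that, for every $\tau>0$, $q_r^{(\tau)}$ converges weakly to the law (1.1) and $\sup_r E(N_r^{(\tau)})^\rho<\infty$.

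CONDITION (A2). $\alpha_l=o(l^{-2})$.

If $F$ is continuous and $\theta<1$, these conditions are weaker than those of the limit theorems in [13]. Condition (C0) there implies (A1). Condition (C2.b), being imposed at all finite sets of levels, implies $\alpha_l=O(l^{-3})$.

The last condition is needed only for the cluster size probabilities.

CONDITION (A3). There is $A\ge1$ such that, for all small $v$,
$$\sum_{1\le t\le v^{-1/2}}t\,P\big(X_t>u(v)\mid X_0>u(v)\big)\le A.$$

EXAMPLE 3.1. Consider the stochastic recurrence equation of [13, Example 3.1], of which the squared ARCH(1) model is the prototype. It is geometrically mixing, and Condition (C0) is verified there. Its coefficients are positive, so $\theta<1$. The proof of Lemma 6.1 in [13] bounds the conditional probability in (A3) by $K(v+\varphi^t)$ with $\varphi<1$. Hence (A1)–(A3) hold.

**4. Lower bounds.** We measure the approximation error by
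$$b(\tau)=\limsup_{r\to\infty}\,r\,|\theta_r^{(\tau)}-\theta|\in[0,\infty].$$

THEOREM 4.1. *Suppose that (A0) holds and that $\liminf_{l\to\infty}l^2\alpha_l=0$. Then, for all $0<\tau_1<\tau_2$,*
$$\tau_2\,b(\tau_1)+\tau_1\,b(\tau_2)\ \ge\ (1-\theta)(\tau_2-\tau_1).\tag{4.1}$$
*In particular, $b(\tau)=0$ for at most one $\tau$.*

For instance, the moving maximum of two consecutive i.i.d. variables has $q_r^{(\tau)}(0)=(1-\tau/r)^{(r+1)/2}$, so that $\theta=1/2$ and $b(\tau)=1/2+\tau/4$. (The term $1/2$ is missing from Example 6.3 in the first arXiv version of [14].)

Let $x_0$ be the positive root of $x\tanh x=1$, and put $\kappa=\exp(-1-1/\sinh x_0)=0.1896\ldots$

COROLLARY 4.1. *Under the assumptions of Theorem 4.1,*
$$\limsup_{r\to\infty}\ r\sup_{0<\tau<r}\Big|P\Big(\max_{1\le t\le r}X_t\le u(\tau/r)\Big)-e^{-\theta\tau}\Big|\ \ge\ \kappa\,\frac{1-\theta}{\theta}.\tag{4.2}$$

COROLLARY 4.2. *Under the assumptions of Theorem 4.1, let $(r_n)$ be a regular block sequence such that*
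$$\sqrt{k_n}\,\big(q_{r_n}^{(\tau)}(0)-e^{-\theta\tau}\big)\to0\tag{4.3}$$
*for two values of $\tau$. Then $\liminf_n k_n/n^{2/3}=0$. If $r_n=\lfloor n^\zeta\rfloor$, then $\zeta>1/3$.*

Relation (4.3) is the term $l=0$ of the bias condition (C3) of [13]. The sum displayed in (C3) starts at $l=1$, but the proof of Theorem 4.2 of that paper uses (4.3) for all $\tau$ in an interval. For stochastic recurrence equations, [13] verifies the bias condition for a range of exponents $\zeta>1/2$. By Corollary 4.2, no refinement can reach $\zeta=1/3$, for that model or any other satisfying our assumptions.

The next results show that the restriction belongs to the estimators, with their random threshold, and not only to their limit theory.

THEOREM 4.2. *Suppose that (A1) and (A2) hold.*

*(i) There is at most one $\tau>0$ for which some regular block sequence gives $\hat\theta_n^{(\tau)}-\theta=o_P(n^{-1/3})$.*

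*(ii) Let $(r_n)$ be any block sequence and let $\tau>0$. Denote by $\tilde\theta_n^{(2\tau)}$ the estimator with block length $2r_n$ and parameter $2\tau$. Then*
$$\liminf_{n\to\infty}P\Big(\max\big\{|\hat\theta_n^{(\tau)}-\theta|,\,|\tilde\theta_n^{(2\tau)}-\theta|\big\}>\tfrac15(1-\theta)\,n^{-1/3}\Big)>0.$$

THEOREM 4.3. *Suppose that (A1)–(A3) hold and that $\pi(j)>0$ for all $j$. There is an integer $m$, depending only on $\theta$ and $A$, with the following property. For at most one $\tau>0$ does some regular block sequence give*
$$\max_{1\le j\le m}|\hat\pi_n^{(\tau)}(j)-\pi(j)|=o_P(n^{-1/3}).$$

**5. Sharpness.** We first show that the constants and the exponent $1/3$ are optimal, that the exceptional $\tau$ can occur, and that regularity of the block sequence cannot be dropped.

PROPOSITION 5.1. *Let $0<\theta<1$.*

*(i) For every $c>0$ there is a finitely dependent stationary sequence satisfying (A1) such that, for every $\tau>0$,*
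$$\theta_r^{(\tau)}=\theta+(1-\theta-c\tau)/r+O(r^{-2}).$$
*Put $\tau_0=(1-\theta)/c$. Equality holds in (4.1) whenever $\tau_1\le\tau_0\le\tau_2$, and it holds in (4.2) for a suitable $c$. The error of $\hat\theta_n^{(\tau)}$ is $O_P(n^{-1/3})$ for every $\tau$ when $r_n=\lfloor n^{1/3}\rfloor$. It is $O_P(n^{-2/5})$ when $\tau=\tau_0$ and $r_n=\lfloor n^{1/5}\rfloor$.*

*(ii) There are a finitely dependent stationary sequence satisfying (A1) and a nonregular block sequence such that $\hat\theta_n^{(\tau)}-\theta=O_P((\ln n/n)^{1/2})$ for every $\tau>0$.*

Our main construction shows that at the mixing rate $l^{-2}$ the approximation error can vanish altogether.

THEOREM 5.1. *Let $m\ge0$. Let $\pi$ be a distribution on the positive integers with finite support and largest support point $M>\max(m,1)$. Suppose that $\pi(j)>0$ for $1\le j\le m$, and put $\theta=1/\sum_j j\pi(j)$. There are a stationary sequence with uniform marginal and a constant $K_0>1$ such that (A1) holds with this $\theta$ and $\pi$, $\beta_l=O(l^{-2})$, and*
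$$q_r^{(\tau)}(l)=p^{(\tau)}(l)\qquad\text{for all }0\le l\le m,\ \ \tau>0,\ \ r\ge K_0\max(\tau,1/\tau).\tag{5.1}$$

COROLLARY 5.1. *For the sequence of Theorem 5.1, let $r_n\ge K_0\max(\tau,1/\tau)$ and $r_n=o(n)$. Then $\hat\theta_n^{(\tau)}$ and $\hat\pi_n^{(\tau)}(1),\dots,\hat\pi_n^{(\tau)}(m)$ have errors $O_P(k_n^{-1/2})$. With a constant block length they are $\sqrt n$-consistent.*

COROLLARY 5.2. *Let $0<\theta<1$ and let $(a_l)$ be positive numbers. Inequality (4.1) holds for all stationary sequences that satisfy (A0) with this $\theta$ and have $\alpha_l=O(a_l)$ if and only if $\liminf_l l^2a_l=0$.*

Finite support does not restrict the estimated parameters $(\theta,\pi(1),\dots,\pi(m))$. Indeed, for any $\pi$ with mean $1/\theta$, the part above $m$ can be moved to two consecutive integers without changing its mass or its mean.

Some positivity assumption is necessary in Theorem 5.1. At the level $v=\tau/r$, the probabilities $P(X_0>u(v),N_v(0,t]=0)$ are nonincreasing in $t$. Their sum over $r\le t<2r$ is $q_r^{(\tau)}(0)-q_{2r}^{(2\tau)}(0)$. Hence (A0) alone gives
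$$\liminf_r\, r\,q_r^{(\tau)}(1)\ge e^{-\theta\tau}-e^{-2\theta\tau},$$
whereas $p^{(\tau)}(1)=0$ if $\pi(1)=0$.

**6. Proofs.** The letter $K$ stands for finite constants that need not be the same at each occurrence, and $0^0=1$. We use the covariance inequality [11, Theorem 17.2.1]: if $Y$ and $Z$ are bounded functions of a past and a future at distance at least $l$, then
$$|EYZ-EY\,EZ|\le4\alpha_l\|Y\|_\infty\|Z\|_\infty,$$
with 16 in place of 4 for complex variables. We write $\operatorname{Cov}(Y,Z)=EYZ-EY\,EZ$ in the complex case too.

Given a level $v$ and an integer $h\ge1$, write $N=N_v$ and
$$g_t(z)=Ez^{N(0,t]},\qquad D(z)=E\big[(1-z^{N(-h,0]})(1-z^{N(0,h]})\big].$$
The function $D$ is a boundary cluster term of the kind considered in [4].

LEMMA 6.1. *There is an absolute constant $K$ such that, for $s,t\ge2h$ and $|z|\le1$,*
$$\big|g_{s+t}(z)-g_s(z)g_t(z)(1+D(z))\big|\le K(\alpha_h+h^2v^2).$$

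PROOF. Put $a=z^{N(-s,-2h]}$, $b=z^{N(-2h,0]}$, $c=z^{N(0,2h]}$ and $d=z^{N(2h,t]}$. Then
$$g_{s+t}-g_sg_t=\operatorname{Cov}(ab,cd)=\operatorname{Cov}(a,cd)-\operatorname{Cov}(a(1-b),d)+\operatorname{Cov}(a(1-b),(1-c)d).$$
The first two terms are $O(\alpha_h)$. Since $E|1-b|$ and $E|1-c|$ are at most $4hv$, the third is $E[a(1-b)(1-c)d]+O(h^2v^2)$.

Let $w=(1-z^{N(-h,0]})(1-z^{N(0,h]})$. If $w\ne(1-b)(1-c)$, there are exceedances in both $(-2h,-h]$ and $(0,2h]$, or in both $(-2h,0]$ and $(h,2h]$. This has probability at most $2\alpha_h+4h^2v^2$. Two more uses of the covariance inequality give
$$E[awd]=Ea\cdot D(z)\cdot Ed+O(\alpha_h).$$
Finally, $|Ea-g_s|$, $|Ed-g_t|$ and $|D|$ are all at most $4hv$. □

Call a sequence of pairs $(v,h)$ *separating* if $h^2v\to0$ and $\alpha_h=o(v)$. Along such a sequence the error in Lemma 6.1 is $o(v)$, and so is $|D|^2$. The next lemma is a one-sided form of O'Brien's runs characterization [12].

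LEMMA 6.2. *Under (A0), $\liminf D(0)/v\ge1-\theta$ along every separating sequence.*

PROOF. We have $D(0)\ge P(X_0>u(v),N(0,h]>0)$ and $P(X_0>u(v),N(h,t]>0)\le tv^2+\alpha_h$. Therefore
$$g_t(0)-g_{t+1}(0)=P(X_0>u(v),N(0,t]=0)\ge v-D(0)-tv^2-\alpha_h.$$
Summing over $0\le t<\lfloor\varepsilon/v\rfloor$ and passing to the limit gives
$$1-e^{-\theta\varepsilon}\ge\varepsilon\big(1-\liminf D(0)/v-\varepsilon\big).$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. □

Here and below we use the bound
$$P\big(N_v(0,t]\ne N_{v'}(0,t]\big)\le t|v-v'|.\tag{6.1}$$
It shows that $g_t(z)\to e^{\tau\psi(z)}$ whenever $v\to0$ and $tv\to\tau>0$. This holds at $z=0$ under (A0), and uniformly for $|z|\le1$ under (A1). We take the branch of $\ln g_t$ that converges to $\tau\psi$, and put
$$\Lambda_r^{(\tau)}(z)=-\tau^{-1}\ln Ez^{N_r^{(\tau)}}.$$
Note that $\Lambda_r^{(\tau)}(0)=\theta_r^{(\tau)}$.

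LEMMA 6.3. *Let $0<\tau_1<\tau_2$. Along a separating sequence, let $r$ and $s$ be integers with $rv=\tau_1$ and $sv=\tau_2+o(v)$. Then*
$$\Lambda_r^{(\tau_1)}(z)-\Lambda_s^{(\tau_2)}(z)=(\tau_1^{-1}-\tau_2^{-1})D(z)+o(v).\tag{6.2}$$
*This holds at $z=0$ under (A0), and uniformly for $|z|\le1$ under (A1).*

PROOF. For $r\le t\le4s$, $\ln g_t-tv\psi$ tends to zero uniformly. By Lemma 6.1, the quantities $a_t=\ln g_t+D$ therefore satisfy
$$\eta:=\max_{r\le t,t'\le2s}|a_{t+t'}-a_t-a_{t'}|=o(v).$$
Start at $t=r$. At each step move to $t+r$ if $t<r+s$, and to $t-s$ otherwise. This is rotation by $r$ modulo $r+s$ on $[r,2r+s)$. It is back at its starting point after $r+s$ steps, of which necessarily $s$ go up and $r$ go down. Adding the increments of $a_t$ gives $|sa_r-ra_s|\le(r+s)\eta$. After division by $rsv$,
$$-\frac{\ln g_r}{rv}+\frac{\ln g_s}{sv}=\Big(\frac1{rv}-\frac1{sv}\Big)D+o(v).$$
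By (6.1), replacing $v$ by $\tau_2/s$ in the terms involving $s$ costs $o(v)$. □

PROOF OF THEOREM 4.1. Choose $h_i\to\infty$ with $\varepsilon_i=h_i^2\alpha_{h_i}+1/i\to0$, and put $w_i=\varepsilon_i^{1/2}h_i^{-2}$. The pairs $(w_i,h_i)$ are separating.

For each $\varepsilon>0$, the integers $r$ for which $r\tau_2/\tau_1$ is within $\varepsilon$ of an integer have bounded gaps. Hence there are integers $r\sim\tau_1/w_i$ and $s$ with $s-r\tau_2/\tau_1\to0$. With $v=\tau_1/r$, the pairs $(v,h_i)$ are separating and Lemma 6.3 applies. Together with Lemma 6.2 it gives
$$\theta_r^{(\tau_1)}-\theta_s^{(\tau_2)}\ge(1-\theta)(\tau_1^{-1}-\tau_2^{-1})v-o(v).$$
The left side is at most $(b(\tau_1)/\tau_1+b(\tau_2)/\tau_2+o(1))v$. This proves (4.1). □

PROOF OF COROLLARY 4.1. Let $2\gamma=\sinh x_0$ and $f(y)=y(1-\gamma y)e^{-y}$. The critical points of $f$ are $y_\pm=1+1/\sinh x_0\pm x_0$, and $f(y_\pm)=\mp\kappa$. In particular, $\sup_{y>0}|f(y)|=\kappa$.

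Let $Q$ be the left side of (4.2). Then $b(\tau)\le Qe^{\theta\tau}/\tau$. For $\tau_1=y_-/\theta$ and $\tau_2=y_+/\theta$ this reads
$$b(\tau_1)\le Q\theta(1-\gamma y_-)/\kappa,\qquad b(\tau_2)\le Q\theta(\gamma y_+-1)/\kappa.$$
Substitution in (4.1) yields $Q/\kappa\ge(1-\theta)/\theta$. □

PROOF OF COROLLARY 4.2. One of the two values has $b(\tau)>0$. Since $(r_n)$ takes all large integer values, (4.3) forces $\sqrt{k_n}/r_n\to0$ along a subsequence. Along it, $k_n^{3/2}\le n\sqrt{k_n}/r_n=o(n)$. □

We now turn to the random error. Fix $\tau$ and $m$. Let $\hat{\mathbf p}_n$, $\mathbf q_r$ and $\mathbf p$ be the vectors formed by the coordinates $0,\dots,m$ of $\hat p_n^{(\tau)}$, $q_r^{(\tau)}$ and $p^{(\tau)}$.

LEMMA 6.4. *Suppose that (A1) holds, that $\alpha_l=O(l^{-2})$, and that $r_n>\tau$ and $r_n=o(n)$.*

*(i) $\hat{\mathbf p}_n-\mathbf q_{r_n}=O_P(k_n^{-1/2})$.*

*(ii) Suppose also that $r_n\to\infty$. Let $T$ be continuously differentiable near $\mathbf p$, with $p^{(\tau)}(l)\,\partial_lT(\mathbf p)\ne0$ for some $l$. Then*
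$$\liminf_nP\Big(|T(\hat{\mathbf p}_n)-T(\mathbf p)|>|T(\mathbf q_{r_n})-T(\mathbf p)|+k_n^{-1/2}\Big)>0.$$

PROOF. Let $Y_j$ be obtained by applying one function to the $j$th block, with $|Y_j|\le r$ and $EY_j^2\le\delta$. Then
$$\sum_{j\ge1}|\operatorname{Cov}(Y_1,Y_j)|\le2\delta+\sum_{j\ge1}\min(\delta,4r^2\alpha_{jr})\le K(\delta+\sqrt\delta).\tag{6.3}$$
Let $Z_j(\tau)$ count the exceedances of $u(\tau/r)$ in the $j$th block, and let $\bar Z(\tau)$ be the average over the $k$ blocks. Let $\mathbf p_n$ be the vector of relative frequencies of $0,\dots,m$ among the $Z_j(\tau)$. By (6.3),
$$\mathbf e_n=\sqrt k(\mathbf p_n-\mathbf q_r)\quad\text{and}\quad\bar e_n=\sqrt k(\bar Z(\tau)-\tau)$$
are bounded in $L^2$.

Fix $x>0$ and put $\tau_\pm=\tau\pm xk^{-1/2}$. The variables $|Z_1(\tau_\pm)-Z_1(\tau)|$ tend to zero in $L^1$ and are bounded in $L^\rho$, so they tend to zero in $L^2$. By (6.3),
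$$\sqrt k(\bar Z(\tau_\pm)-\tau)=\bar e_n\pm x+o_P(1).$$
On $\{|\bar e_n|<x/2\}$, apart from an event of vanishing probability, we thus have $k\bar Z(\tau_-)\le\lfloor k\tau\rfloor<k\bar Z(\tau_+)$. The random threshold then lies between $u(\tau_+/r)$ and $u(\tau_-/r)$, even if there are ties, and
$$\|\hat{\mathbf p}_n-\mathbf p_n\|_\infty\le\bar Z(\tau_+)-\bar Z(\tau_-)\le3xk^{-1/2}.\tag{6.4}$$
Taking $x$ large proves (i).

Now let $r\to\infty$, and let $Z$ have law $p^{(\tau)}$. We claim that $(\mathbf e_n,\bar e_n)$ converges to a centered normal vector with the covariance matrix of $(1_{\{Z=0\}},\dots,1_{\{Z=m\}},Z)$. By the Cramér–Wold device, truncation and (6.3), it suffices to treat centered variables $Y_j=y(Z_j(\tau))-Ey(Z_j(\tau))$ with $y$ bounded.

Deleting the last $\lfloor\sqrt r\rfloor$ sites of the first block shows that $\operatorname{Cov}(Y_1,Y_2)\to0$. Also $\sum_{j\ge3}|\operatorname{Cov}(Y_1,Y_j)|\le Kr^{-2}$. For the fourth moment we split at the largest gap, as in [5]. If $i_1\le\dots\le i_4$ have largest gap $g$, then
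$$|EY_{i_1}Y_{i_2}Y_{i_3}Y_{i_4}|\le K(1+g)^{-2}+|EY_{i_1}Y_{i_2}|\,|EY_{i_3}Y_{i_4}|.$$
There are at most $3a(1+g)^2$ such quadruples in $[1,a]$. Hence $E(Y_1+\dots+Y_a)^4\le Ka^2$.

Form groups of $\lfloor k^{3/4}\rfloor$ terms separated by gaps of $\lfloor k^{1/2}\rfloor$ terms. The $O(k^{3/4})$ omitted terms are negligible by (6.3). The characteristic function factorizes over the groups with error $O(k^{1/4}k^{-1})$. Lyapunov's theorem proves the claim.

The variable $\sum_l\partial_lT(\mathbf p)1_{\{Z=l\}}$ is bounded and nonconstant, while $Z$ is unbounded. So $(\nabla T(\mathbf p)\cdot\mathbf e_n,\bar e_n)$ has a nondegenerate bivariate normal limit. For either sign, the event
$$|\bar e_n|<\tfrac12,\qquad\pm\nabla T(\mathbf p)\cdot\mathbf e_n>3\|\nabla T(\mathbf p)\|_1+2$$
therefore has positive limiting probability. By (i) and (6.4) with $x=1$, it implies $\pm\sqrt k\,(T(\hat{\mathbf p}_n)-T(\mathbf q_r))>1$, apart from an event of vanishing probability. For each $n$, choose the sign of $T(\mathbf q_r)-T(\mathbf p)$. □

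PROOF OF THEOREM 4.2. We apply Lemma 6.4(ii) to $T(x)=-\tau^{-1}\ln x_0$.

(i) If $\hat\theta_n^{(\tau)}-\theta=o_P(n^{-1/3})$, then $|\theta_{r_n}^{(\tau)}-\theta|+k_n^{-1/2}=o(n^{-1/3})$. Thus $r_n=o(n^{1/3})$, and so $r_n|\theta_{r_n}^{(\tau)}-\theta|\to0$. Regularity gives $b(\tau)=0$, and Theorem 4.1 applies.

(ii) Under (A2), every sequence $v\to0$ is part of a separating sequence: take $h=\lceil\varepsilon v^{-1/2}\rceil$ with $\varepsilon\to0$ slowly enough. Lemmas 6.2 and 6.3 with $s=2r$ give
$$\theta_r^{(\tau)}-\theta_{2r}^{(2\tau)}\ge(1-\theta-o(1))/(2r).$$
For each large $n$, one of the two targets is therefore at distance at least $(1-\theta)/(5r_n)$ from $\theta$. Apply Lemma 6.4(ii) to both estimators, and use $\max\{1/r,(r/n)^{1/2}\}\ge n^{-1/3}$. □

PROOF OF THEOREM 4.3. Put $\eta=(1-\theta)/(2A)$ and choose $m$ with $6(1-\eta)^{m+1}<\eta^3$. Suppose that two values $\tau_1<\tau_2$ give errors $o_P(n^{-1/3})$.

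Since $\partial_jT_j(x)=-1/(x_0\ln x_0)$, Lemma 6.4(ii) applies to each $T_j$. As in the previous proof,
$$\pi_r^{(\tau_i)}(j)-\pi(j)=o(1/r),\qquad j\le m,\ i=1,2.\tag{6.5}$$
Take $v,h,r,s$ as in the proof of Theorem 4.1. Eventually $2h\le v^{-1/2}$, so (A3) gives
$$|D(z)|\le|1-z|^2\,E\big[N(-h,0]\,N(0,h]\big]\le A|1-z|^2v,\qquad|z|\le1.$$
We have $\sum_j\pi_r^{(\tau)}(j)z^j=1-\Lambda_r^{(\tau)}(z)/\Lambda_r^{(\tau)}(0)$. By (6.2), uniformly for $|z|\le1$,
$$\sum_{j\ge1}\big(\pi_r^{(\tau_1)}(j)-\pi_s^{(\tau_2)}(j)\big)z^j=\frac{\tau_1^{-1}-\tau_2^{-1}}{\theta}\,G(z)+o(v),$$
where $G(z)=D(0)(1-\Pi(z))-D(z)$.

Now $G(0)=0$ and $|G|\le6Av$ on the unit disc. By Cauchy's estimates and (6.5), the Taylor coefficients of $G$ of order at most $m$ are $o(v)$, and the others are at most $6Av$ in modulus. Hence
$$G(1-\eta)\le6A(1-\eta)^{m+1}\eta^{-1}v+o(v).$$
On the other hand, $\Pi(1-\eta)\le1-\eta$, so Lemma 6.2 gives
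$$G(1-\eta)\ge(1-\theta)\eta v-A\eta^2v-o(v)=A\eta^2v-o(v).$$
This contradicts the choice of $m$. □

PROOF OF PROPOSITION 5.1. Fix an integer $M>1/\theta$ and put $\ell(v)=-\ln(1-v)$. Let $\lambda$ be locally absolutely continuous on $[0,1)$, with $\lambda(v)\sim\theta v$ as $v\to0$ and $1/M\le(1-v)\lambda'(v)\le1$. Then
$$\nu_1=\frac{M\lambda-\ell}{M-1},\qquad\nu_M=\frac{\ell-\lambda}{M-1}$$
are nondecreasing. Take independent variables $\xi_t,\xi_t'$ in $(0,1]$ with survival functions $e^{-\nu_1}$ and $e^{-\nu_M}$ on $[0,1)$. Put
$$X_t=1-\min(\xi_t,\xi'_t,\xi'_{t-1},\dots,\xi'_{t-M+1}).$$
The marginal is uniform because $\nu_1+M\nu_M=\ell$. With $v=\tau/r$,
$$-\ln q_r^{(\tau)}(0)=r\nu_1(v)+(r+M-1)\nu_M(v)=\ell(v)+(r-1)\lambda(v).\tag{6.6}$$
Moreover,
$$N_r^{(\tau)}\le\#\{0<t\le r:\xi_t<v\}+M\,\#\{1-M<t\le r:\xi_t'<v\},$$
with equality with probability tending to one. This proves (A1).

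(i) Take $\lambda(v)=\theta v-cv^2$ near zero and $\lambda'(v)=\theta/(1-v)$ elsewhere. The expansion and the equality in (4.1) follow from (6.6). The rates then follow from Lemma 6.4(i).

Let $c=\gamma\theta(1-\theta)$, with $\gamma$ and $f$ as in the proof of Corollary 4.1. Then $r(q_r^{(\tau)}(0)-e^{-\theta\tau})$ converges to $-(1-\theta)f(\theta\tau)/\theta$, uniformly for bounded $\tau$. By (6.6), its modulus is at most $K(\tau+\tau^2)e^{-\tau/M}$ for all $\tau<r$. Hence equality holds in (4.2).

(ii) Let $R_i=2^{i^2}$. For large $i$ put
$$\lambda(v)=\frac{\theta R_iv-\ell(v)}{R_i-1}\qquad\text{on }[1/(iR_i),\,i/R_i].$$
Interpolate linearly between these intervals, and take $\lambda'(v)=\theta/(1-v)$ to the right of them all. Then $\lambda'(v)\to\theta$ as $v\to0$, so $\lambda$ meets the requirements if the first $i$ is large enough. By (6.6), $\theta_{R_i}^{(\tau)}=\theta$ for $1/i\le\tau\le i$. Let $r_n$ be the largest $R_i\le\ln n$, and use Lemma 6.4(i). □

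PROOF OF THEOREM 5.1. We begin with a sequence whose counts are exact apart from boundary factors. We then cancel these factors by altering the joint law of the heights of isolated pairs of clusters. The positions and sizes of the clusters do not change.

Generating functions are computed in the ring $\mathcal R$ of real power series modulo $z^{m+1}$, normed by the sum of the absolute values of the coefficients. Put $\Sigma=\{1,\dots,m\}\cup\{M\}$ and $L=M+2$. Since $z^M=0$ in $\mathcal R$, the elements $1-z^s$, $s\in\Sigma$, form a basis of $\mathcal R$.

*Step 1. Cells and marks.* Holroyd and Liggett [7, Corollary 6] prove that every nonlattice shift of finite type on $\mathbb Z$ carries a stationary finitely dependent process. Nonlattice means that the possible recurrence times of some allowed word have greatest common divisor 1. Hence there is a stationary finitely dependent random set $\Gamma\subset\mathbb Z$ whose consecutive points are at distance $M+1$ or $M+2$. The intervals $(\gamma,\gamma']$ between consecutive points are called *cells*, and $C(t)$ is the cell containing $t$.

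For $d\in\{M+1,M+2\}$ and $s\ge1$, let $\varphi_{d,s}(v)=\frac{\partial}{\partial v}p^{(dv)}(s)$. These functions are nonnegative when $\theta dv\le1$, because $y^ie^{-y}$ increases on $[0,1]$ for $i\ge1$. Define
$$f_{d,s}=\varphi_{d,s}\ \ (s<M),\qquad f_{d,M+1}=\sum_{s>M}(s-M)\varphi_{d,s},\qquad f_{d,M}=\sum_{s\ge M}\varphi_{d,s}-f_{d,M+1}.$$
These functions are smooth, and
$$\sum_sf_{d,s}(v)=\theta de^{-\theta dv},\qquad\sum_ssf_{d,s}(v)=d,\qquad f_{d,s}(0)=\theta d\pi(s).$$
Choose $\bar v\in(0,1/L)$ and $\delta>0$ so that, on $[0,\bar v]$, all $f_{d,s}\ge0$ and $f_{d,s}\ge\delta$ for $s\in\Sigma$.

Given $\Gamma$, give the cells independent marks $(V_C,S_C)$ with density $f_{|C|,s}(v)$ on $(0,\bar v]\times\{1,\dots,M+1\}$. Put the remaining mass at $(\infty,0)$. As $m<M$, for $v\le\bar v$ we have
$$E\big[z^{S_C1\{V_C<v\}}\mid\Gamma\big]=e^{|C|v\psi}\ \text{ in }\mathcal R,\qquad E\big[S_C1\{V_C<v\}\mid\Gamma\big]=|C|v.\tag{6.7}$$
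The *base sequence* equals $1-V_C$ at the first $S_C$ sites of each cell $C$. At all other sites it takes independent uniform values in $(0,1-\bar v)$.

For an interval $J$, let $n_J(C,s)$ be the number of the first $s$ sites of $C$ that lie in $J$. Put
$$\Phi_J(C)=e^{-|C\cap J|v\psi}\,E\big[z^{n_J(C,S_C)1\{V_C<v\}}\mid\Gamma\big].$$
By (6.7), $\Phi_J(C)=1$ if $C\subset J$. The boundary factors are
$$P_+(v)=E\,\Phi_{[0,\infty)}(C(0)),\qquad P_-(v)=E\,\Phi_{(-\infty,0]}(C(0)).$$
They are smooth in $v$, have positive constant terms, and equal 1 at $v=0$. Thus $R=1/P_+-P_-$ satisfies
$$\|R(v)\|\le Kv,\qquad\|R'(v)\|\le K.\tag{6.8}$$

*Step 2. Windows.* Let $B$ be a positive integer, to be fixed in Step 4. Until then the constants $K$ do not depend on $B$. For each *stage* $j\ge1$ put
$$v_j=4^{-j},\qquad I_j=(v_{j+1},v_{j-1}),\qquad h_j=B2^j.$$
Independently of each other and of everything above, declare the pairs $(j,t)$, $t\in\mathbb Z$, to be *candidates* with probability $1/h_j$. The *zone* of $(j,t)$ is $(t,t+4Lh_j]$. A candidate is *retained* if its zone meets the zone of no other candidate of stage $j-1$, $j$ or $j+1$. For each such stage $i$, at most $12Lh_i$ positions are concerned. So a candidate is retained with probability at least $4^{-36L}$.

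The *window* $W$ of a retained candidate is the union of the first $3h_j$ cells $C_1,\dots,C_{3h_j}$ contained in its zone. Windows of equal or adjacent stages are disjoint. In each window put
$$\epsilon_b=1\ \text{ for }h_j<b\le2h_j,\qquad\epsilon_b=-1\ \text{ for }2h_j<b\le3h_j.$$
Let $\mathcal E$ be the $\sigma$-algebra generated by $\Gamma$ and the candidates.

*Step 3. The correcting functions.* Fix a $C^1$ function $\chi$ with values in $[0,1]$ that equals 1 on $[1/2,2]$ and vanishes outside $(1/4,4)$. Put $\chi_j(v)=\chi(v/v_j)$, which vanishes outside $I_j$.

If $0$ lies in a window $W$ of stage $j$, put, with $J=(-\infty,0]$,
$$Y_{j,s}=e^{-|W\cap J|v\psi}\,h_j^{-1}\sum_{b>h_j}\epsilon_b\big(1-z^{n_J(C_b,s)}\big),\qquad s\in\Sigma.$$
Otherwise put $Y_{j,s}=0$. Define
$$H_s(v)=\sum_j\chi_j(v)^2\,EY_{j,s}.$$
We shall solve the linear equation
$$\sum_{s\in\Sigma}c_s(v)H_s(v)=R(v)\tag{6.9}$$
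for real functions $c_s$.

Suppose that $0\in C_i$ and $h_jv\le1$. Then
$$\|Y_{j,s}-y_i(1-z^s)\|\le K(h_jv+h_j^{-1}),\qquad\text{where }\ y_i=h_j^{-1}\sum_{h_j<b<i}\epsilon_b.$$
Here $0\le y_i\le1$, and $y_i\ge1/2$ for at least $h_j$ values of $i$. Windows of stage $j$ occur with intensity at least $4^{-36L}/h_j$. By stationarity, $0$ lies in one of these cells with probability at least $4^{-36L}$.

For $v\in I_j$ we have $h_jv+h_j^{-1}\le10B\sqrt v$. For $v\le1/4$ we have $1\le\sum_j\chi_j(v)^2\le2$. Therefore, for $v$ below a bound depending on $B$,
$$\|H_s(v)-\mu(v)(1-z^s)\|\le KB\sqrt v,\qquad\tfrac12\,4^{-36L}\le\mu(v)\le2,$$
with a scalar $\mu(v)$ that does not depend on $s$. Also $\|H_s'(v)\|\le K/v$, because $|\chi_j'|\le K/v_j$ and $\|\partial Y_{j,s}/\partial v\|\le Kh_j\le K/v$.

Hence there is $v^*\le\bar v$, depending on $B$, such that for $v\le v^*$ the map $(c_s)\mapsto\sum_s c_sH_s(v)$ has an inverse of norm at most $K$. By (6.8), and by differentiating (6.9), the solution is $C^1$ on $(0,v^*]$ and satisfies
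$$|c_s(v)|\le Kv,\qquad|c_s'(v)|\le K.\tag{6.10}$$

*Step 4. Resampling.* Let $j_0$ be so large that $v_{j_0-1}\le v^*$ and $\exp(-4Lh_jv_{j-1})\ge1/2$ for $j\ge j_0$. Call a window of stage $j\ge j_0$ *active* if, for some $a\le h_j<b$ and $s\in\Sigma$,
$$V_{C_a},V_{C_b}\in I_j,\qquad S_{C_a}=M,\qquad S_{C_b}=s,\qquad V_{C_i}>v_{j-1}\ \text{ for }i\ne a,b.$$
Given $\mathcal E$, the pair $(V_{C_a},V_{C_b})$ has on this event the subprobability density $\omega f_{|C_a|,M}(x)f_{|C_b|,s}(y)$ on $I_j^2$. Here $\omega\ge1/2$ is the probability of the condition on the other cells. Consider the modified density
$$\omega f_{|C_a|,M}(x)f_{|C_b|,s}(y)+\epsilon_bh_j^{-2}\,\chi_j'(x)\,(\chi_jc_s)'(y).\tag{6.11}$$
This is a perturbation of the classical Farlie–Gumbel–Morgenstern form. The added term integrates to zero in each variable, so the mass and both marginals are unchanged.

The first term of (6.11) is at least $\delta^2/2$. By (6.10), the second is at most $K/(h_j^2v_j)=K/B^2$ in modulus. We now fix $B$ with $K/B^2\le\delta^2/2$, and then fix $v^*$ and $j_0$. Thus (6.11) is nonnegative.

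In every active window, replace $(V_{C_a},V_{C_b})$ by a fresh draw from the normalized density (6.11). Activity is always decided from the original marks. A mark lies in at most two of the $I_j$, with adjacent indices, and windows of adjacent stages are disjoint. So each cell is resampled at most once. Define $(X_t)$ like the base sequence, using the new marks. It is stationary.

Resampling at stage $j$ keeps the marks in $I_j$. It can therefore change $1\{V_C<v\}$ only if $v\in I_j$, and we call such stages *relevant* for $v$. The relevant windows are disjoint. Given $\mathcal E$, they and the cells outside them make independent contributions to the exceedances of $1-v$.

Since (6.11) preserves marginals, (6.7) remains true. The mean number of exceedances of $1-v$ in $(0,r]$ is thus $rv+O(1)$. By stationarity, $P(X_0>1-v)=v$ for $v\le\bar v$. It follows that $X_0$ is uniform on $(0,1)$.

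*Step 5. Proof of (5.1).* Let $v\le v_{j_0}$, so that all relevant stages are at least $j_0$, and let $J=(0,r]$. For $g=\chi_j$ and for $g=\chi_jc_s$,
$$\int_{I_j}g'(x)\,z^{n1\{x<v\}}\,dx=g(v)(z^n-1).$$
For a relevant window $W$ of stage $j$, resampling therefore adds to $E[z^{N_v(J\cap W)}\mid\mathcal E]$ the quantity
$$\chi_j(v)^2\sum_{s\in\Sigma}c_s(v)\,h_j^{-2}\sum_{a\le h_j}\big(1-z^{n_J(C_a,M)}\big)\sum_{b>h_j}\epsilon_b\big(1-z^{n_J(C_b,s)}\big).\tag{6.12}$$

If $r\notin W$, then $J\cap W$ is a final segment of $W$, possibly empty or all of $W$. Either it misses all the $C_a$ or it contains all the $C_b$. In both cases (6.12) vanishes, in the second because $\sum_b\epsilon_b=0$.

Relevant stages have $h_j\le2Bv^{-1/2}$. Assume that $r\ge K_1v^{-1/2}$ with $K_1$ large. If $r\in W$, then $W$ lies to the right of $C(1)$. The sum over $b$ in (6.12) can be nonzero only if all the $C_a$ lie in $J$. In that case the sum over $a$ equals $h_j$ in $\mathcal R$. Multiplying the contributions of all cells and windows gives
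$$E[z^{N_v(J)}\mid\mathcal E]=e^{rv\psi}\,\Phi_J(C(1))\Big\{\Phi_J(C(r))+\sum_j\chi_j(v)^2\sum_{s\in\Sigma}c_s(v)Y_{j,s}^{(r)}\Big\},$$
where $Y_{j,s}^{(r)}$ is $Y_{j,s}$ with the origin moved to $r$.

The factor $\Phi_J(C(1))$ depends only on $\Gamma$ within distance $L$ of the site 1. The braces depend only on the candidates and on $\Gamma$ within distance $8LBv^{-1/2}$ of $r$. As $\Gamma$ is finitely dependent, the two are independent if $K_1$ is large enough. By (6.9),
$$Ez^{N_v(J)}=e^{rv\psi}P_+(P_-+R)=e^{rv\psi}\quad\text{in }\mathcal R.$$
For $v=\tau/r$, the two restrictions on $v$ and $r$ read $r\ge\tau/v_{j_0}$ and $r\ge K_1^2/\tau$. This proves (5.1).

*Step 6. Mixing.* Generate all marks, candidates and fresh draws from $\Gamma$ and from i.i.d. variables attached to the sites. These inputs form a finitely dependent sequence. The resampling associated with $(j,t)$, including whether it takes place, is determined by the inputs in its *reach* $[t-8Lh_j,t+8Lh_j]$. It affects only sites in that reach.

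Given $l$, define $(X_t^*)$ by suppressing every resampling whose reach meets $[0,l]$ and has length greater than $l/4$. Then $(X_t^*)_{t\le0}$ depends only on inputs at sites up to $l/4+L$, and $(X_t^*)_{t\ge l}$ only on inputs at sites from $3l/4-L$ on. For large $l$ the two are independent.

At each stage with $16Lh_j>l/4$, the expected number of candidates whose reach meets $[0,l]$ is bounded. Given $\mathcal E$, a window is active with probability at most $K(h_jv_j)^2=KB^4h_j^{-2}$. Comparing the joint law of past and future, and the product of their marginal laws, with those of $X^*$, we obtain
$$\beta_l\le3P(X^*\ne X)\le K\sum_{j:\,64Lh_j>l}h_j^{-2}\le Kl^{-2}.$$

*Step 7. Condition (A1).* Let $v=\tau/r$ and $r\to\infty$. Given $\Gamma$, the cells of the base sequence are independent. A cell $C$ contains $s\ge1$ exceedances with probability $(\theta\pi(s)+o(1))|C|v$. So the base count converges in law to $p^{(\tau)}$. The probability that $(0,r]$ meets an active relevant window is at most
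$$K\sum_{j:\,v\in I_j}(r/h_j+1)(h_jv)^2=O(v^{1/2}).$$
Hence $N_r^{(\tau)}$ has the same limit.

Finally, resampling changes a mark $V_C$ by a factor of at most 16. So $N_r^{(\tau)}$ is at most $M+1$ times the number of cells meeting $(0,r]$ whose original mark is below $16v$. Given $\Gamma$, this number is a sum of independent indicators with bounded total mean. All its moments are therefore bounded. □

PROOF OF COROLLARIES 5.1 AND 5.2. The first follows from (5.1), Lemma 6.4(i) and the smoothness of the logarithm and of the $T_j$. For the second, sufficiency is Theorem 4.1. If $\liminf l^2a_l>0$, apply Theorem 5.1 with $m=0$ and any finitely supported $\pi$ of mean $1/\theta$. The resulting sequence has $\alpha_l=O(a_l)$ and $b(\tau)=0$ for all $\tau$. □
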